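# Optimization with a Diffusion Prior Competes with Exact Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

RED-diff solves an inverse problem by minimizing a data misfit plus a time-weighted denoising loss. It is motivated by variational inference, but the reweighting that makes its gradient cheap also breaks the identity that ties the objective to the posterior. We prove that an explicit weighting restores the link. For every prior with finite variance and every linear operator, the minimizer is within a constant factor as close to the true posterior as an exact posterior sample would be at a slightly higher noise level. Closeness is measured by the diffusion divergence itself, and the constant does not depend on the prior, the operator or the dimension. For every Lipschitz nonlinear operator, the prediction error is bounded by the width of that noisier posterior, however complex the prior is. We also compute the exact worst-case oracle constant of every bounded monotone weighting, which reveals a sharp overfitting threshold. Finally, we show that a more expressive variational family can turn a vanishing error into one proportional to the dimension.

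## 1 Introduction

A pretrained diffusion model can serve as the prior for many inverse problems. The obstacle is that the model provides the score of the prior, while sampling needs the score of the posterior. Mardani et al. (2024) proposed to avoid the posterior score through optimization. Their method, RED-diff, starts from the KL divergence to the posterior, restricts the variational distribution to a point mass, and reweights the noise levels so that no network Jacobian is needed.

The last two steps remove the original justification. The KL divergence from a point mass to an atomless posterior is infinite. The reweighted divergence can be finite, but it no longer splits into a likelihood term and a prior term, because adding noise does not commute with conditioning. It is therefore unclear whether the minimizer is related to the posterior at all, and the weights have been chosen by heuristics and ablation.

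We show that the minimizer is related to the posterior, for arbitrary priors, once the weights are chosen correctly. To judge a reconstruction, imagine a perfect diffusion model trained on the posterior itself, and evaluate its denoising loss at the reconstruction. An exact posterior sample gives the natural benchmark for this loss. We prove that optimization with only the prior score meets this benchmark up to a constant factor, allowing a small increase of the noise level in the benchmark.

The weighting has a closed form. It grows linearly with the diffusion noise level up to the resolution of the measurements, and is constant afterwards. Its overall strength has a sharp threshold, below which the minimizer can have unbounded error on problems that Bayesian inference solves almost perfectly.

**Contributions.**

- We compare the RED-diff minimizer with exact posterior sampling, with no smoothness, log-concavity or injectivity assumption (Theorem 1).
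- We determine the exact oracle constant of every weighting, and hence which weightings overfit (Proposition 1).
- We bound the error by the square root of the Bayes risk, and show that no weighting improves this exponent (Corollary 1 and Proposition 2).
- We show that adding dispersion, a remedy suggested by Mardani et al., destroys the guarantee for every weighting covered by their gradient formula (Proposition 3).

## 2 Related works

**Optimization with diffusion priors:** Denoising losses were used as regularizers by Graikos et al. (2022), Poole et al. (2023) and Mardani et al. (2024). Lee et al. (2024) use richer variational families, and Bai et al. (2026) point out that the time-integrated KL is a biased substitute for the variational objective. Oscanoa et al. (2026) study reparameterizations of such solvers. We know of no earlier bound relating the RED-diff minimizer to the posterior for general priors.

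**Guarantees for posterior sampling:** Exact posterior sampling is a near-optimal estimator (Jalal et al., 2021), but is intractable in general (Gupta et al., 2024). Efficient samplers are known under local log-concavity (Xun et al., 2025) and for sparse priors (Lee et al., 2026). Our results are statistical: they say what a small RED-diff loss implies, however it was reached.

**Penalized and variational estimation:** Oracle inequalities are known for code-length penalties (Barron and Cover, 1991) and tempered variational Bayes (Yang et al., 2020; Alquier and Ridgway, 2020). We borrow their idea of weighting the penalty by a factor above one. These bounds need a discrete code or the unweighted KL, and they scale with the complexity of the prior. Theorem 1 scales with the complexity of the posterior. Closest in spirit is Donoho (2002), who showed that minimum-complexity denoising imitates a posterior sample for certain random sources.

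**Chaining and information:** Liu (2025) and Zadik (2026) express Gaussian width through integrals of information and of Bayes risk. Explicit constants appear in arXiv:2612.31552, and comparisons with optimal constants in arXiv:2612.49174. Mourtada (2023) relates Gaussian coding regret to metric complexity. Our auxiliary Lemmas 1 and 2 belong to this line of work. We prove them for completeness and do not count them as contributions. Nonlinear operators are handled with the contraction theorem of Aishwarya and Li (2024).

## 3 Background

### 3.1 Diffusion divergences

We index the diffusion by the noise level $s$, which equals $\sigma_t/\alpha_t$ in the variance-preserving convention. The letters $\epsilon$ and $z$ denote independent standard Gaussian vectors. For a law $\pi$ on $\mathbb R^n$, put
$$
\pi_s=\pi*\mathcal N(0,s^2I),\qquad K_s(\mu\|\pi)=KL\big(\mathcal N(\mu,s^2I)\,\|\,\pi_s\big).
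$$
By data processing, $K_s$ is nonincreasing in $s$. Values at $s=0$ are defined as limits.

A *weighting* is a bounded, nondecreasing, right-continuous function $\omega:[0,\infty)\to[0,\infty)$. Its Stieltjes measure $d\omega$ has mass $\omega(0)$ at zero. If $\epsilon_\pi$ is the exact noise predictor for $\pi$, the mismatched estimation formula (Verdú, 2010) gives
$$
\int K_s(\mu\|\pi)\,d\omega(s)=\int_0^\infty \omega(s)\,\mathbb E\|\epsilon_\pi(\mu+s\epsilon;s)-\epsilon\|^2\,\frac{ds}{s}. \tag{1}
$$
The right side is the reweighted score-matching loss of Mardani et al. (2024), run to infinite time.

### 3.2 The reweighted objective for inverse problems

Let the prior $p$ on $\mathbb R^n$ have a finite second moment, and let $f:\mathbb R^n\to\mathbb R^m$ be $L$-Lipschitz. We observe
$$
y=f(x)+\sigma z,\qquad x\sim p,\qquad \sigma>0 .
$$
We call $\tau=\sigma/L$ the *resolution*. A *denoising problem* is one with $f(x)=Lx$.

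For a variational law $q$, the reweighted objective is
$$
\mathcal L_\omega(q)=\mathbb E_{x'\sim q}\|y-f(x')\|^2+2\sigma^2\int KL(q_s\|p_s)\,d\omega(s). \tag{2}
$$
The choice $\omega\equiv1$ is ordinary variational inference. The Jacobian-free gradient formula of Mardani et al. (2024, Proposition 2) requires $\omega(0)=0$. RED-diff takes $q=\delta_\mu$ and minimizes
$$
\mathcal L_\omega(\mu)=\|y-f(\mu)\|^2+2\sigma^2R_\omega(\mu),\qquad R_\omega(\mu)=\int K_s(\mu\|p)\,d\omega(s).
$$

## 4 Variational guarantees for diffusion regularization

Fix $1<c\le2$, and define
$$
\omega_c(s)=c\min\{s/\tau,1\},\qquad \mathcal D(\mu\|\pi)=\frac1\tau\int_0^\tau K_s(\mu\|\pi)\,ds .
$$
Then $R_{\omega_c}(\mu)=c\,\mathcal D(\mu\|p)$. Since $\omega_c(0)=0$, this weighting is Jacobian-free. In the RED-diff update it corresponds to constant gradient weights, with $\log s$ spread uniformly below $\log\tau$.

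Let $y_c=f(x)+c\sigma z$ be a slightly noisier observation. Our benchmark is
$$
\Delta=\mathbb E\,\mathcal D\big(x\,\|\,p(\cdot\,|\,y_c)\big).
$$
Given $y_c$, the signal $x$ is an exact posterior sample. Thus $\Delta$ is the average divergence of an exact sample from its own posterior.

**Theorem 1.** *Let $\eta\ge0$, and let $\hat\mu$ be any estimator, possibly randomized, such that*
$$
\mathbb E\,\mathcal L_{\omega_c}(\hat\mu)\le\mathbb E\,\mathcal L_{\omega_c}(x)+2c\sigma^2\eta. \tag{3}
$$

*(i) For every $L$-Lipschitz $f$,*
$$
\mathbb E\|f(\hat\mu)-f(x)\|^2\le\frac{2c^2}{c-1}\,\sigma^2(\Delta+\eta).
$$

*(ii) If $f$ is linear, then*
$$
\mathbb E\,\mathcal D\big(\hat\mu\,\|\,p(\cdot\,|\,y)\big)\le\frac{104}{(c-1)^2}\,(\Delta+\eta).
$$

The loss is lower semicontinuous, coercive and finite $p$-almost everywhere. So a measurable minimizer exists, and it satisfies (3) with $\eta=0$.

All proofs are in the appendix. The main idea is that an estimate which fits the measurements must carry nearly all the information in them. Both the estimate and the truth pay for this information through the regularizer, so it cancels, and only the posterior uncertainty remains. For (ii), reverse hypercontractivity then transfers control from the prior density to the posterior density.

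**Remark [Inexact optimization].** Condition (3) does not ask for a global minimum. It asks only to match the loss of the ground truth on average. That level equals $m\sigma^2$ plus $2\sigma^2$ times the population denoising loss (1), so it is known before any inverse problem is solved.

**Remark [Learned networks].** Replace $\epsilon_p$ in (1) by any measurable network, and let $\varepsilon_{\rm sc}$ be its excess population loss under the weight $\min\{s/\tau,1\}$. Part (i) still holds for square-integrable estimators, with $\eta+\varepsilon_{\rm sc}$ in place of $\eta$ in the conclusion. No accuracy away from the data distribution is needed. Dropping the noise levels below $s_0\le\tau$ amounts to predicting zero there, which adds at most $ns_0/\tau$ to $\varepsilon_{\rm sc}$.

### 4.1 Consequences for recovery

Let ${\rm mmse}_c=\mathbb E\|x-\mathbb E[x|y_c]\|^2$ be the Bayes risk at noise level $c\sigma$.

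**Corollary 1.** *For every prior and every $L$-Lipschitz $f$, a minimizer of $\mathcal L_{\omega_c}$ satisfies*
$$
\mathbb E\|f(\hat\mu)-f(x)\|^2\le\frac{\pi c^2}{c-1}\,\sigma L\;\mathbb E\,{\rm tr}\big[{\rm Cov}(x|y_c)^{1/2}\big]\le\frac{\pi c^2}{c-1}\,\sigma L\sqrt{n\,{\rm mmse}_c}.
$$

Part (ii) also controls the directions that the operator does not see.

**Corollary 2.** *Let $f$ be linear and $\Lambda\ge5$. Suppose the ball with center $\bar x(y)$ and radius $r(y)$ has posterior mass at least $1-e^{-\Lambda}$. Then a minimizer of $\mathcal L_{\omega_c}$ satisfies*
$$
\mathbb P\Big(\|\hat\mu-\bar x(y)\|>r(y)+\tau\sqrt{2\Lambda}\Big)\le\frac{416\,\Delta}{(c-1)^2\Lambda}.
$$

### 4.2 Weighting mechanism

One number decides whether a weighting overfits:
$$
\kappa(\omega)=\sup_{u>0}\Big\{2u-\int\min\{u^2,\tau^2/s^2\}\,d\omega(s)\Big\}\in[0,\infty].
$$

**Proposition 1.** *Fix $\sigma$, $L$ and a weighting $\omega$, and let $\hat\mu$ minimize $\mathcal L_\omega$ over points.*

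*(i) If $\kappa(\omega)<1$, then for every prior, every $L$-Lipschitz $f$ and every fixed $x\in\mathbb R^n$,*
$$
\mathbb E\|f(\hat\mu)-f(x)\|^2\le\frac1{1-\kappa(\omega)}\inf_\mu\Big\{\|f(\mu)-f(x)\|^2+2\sigma^2R_\omega(\mu)\Big\}.
$$

*(ii) This constant is the best possible. If $\kappa(\omega)\ge1$, no finite constant works.*

*(iii) If $\kappa(\omega)>1$, there is a sequence of denoising problems with $x\sim p$ in which $\Delta\to0$ and the prior variance tends to zero, while $\mathbb E\|\hat\mu-x\|^2\to\infty$.*

Direct integration gives $\kappa(\lambda\min\{s/\tau,1\})=1/\lambda$ for $\lambda\ge1$, and $\kappa=\infty$ for $\lambda<1$. So the threshold $c=1$ in Theorem 1 cannot be lowered.

The remaining weightings cannot remove the square root in Corollary 1.

**Proposition 2.** *For every weighting with $\kappa(\omega)\le1$, there is a sequence of denoising problems with $0<{\rm mmse}_c/(n\tau^2)\to0$ in which every minimizer satisfies*
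$$
\mathbb E\|\hat\mu-x\|^2\ge\frac{\tau}{600}\sqrt{n\,{\rm mmse}_c}.
$$

### 4.3 Adding dispersion

In ordinary variational inference, enlarging the family can only reduce the KL divergence to the posterior. Under reweighting, a larger family can make the result much worse.

**Proposition 3.** *Let $\omega(0)<1$. There are $c_0>0$ and denoising problems in dimension $n\to\infty$, with $\Delta\to0$, such that the following holds. If $\hat q$ minimizes (2), up to an additive constant, over any family that contains the isotropic Gaussians, then*
$$
\mathbb E\int\|x'-x\|^2\,\hat q(dx')\ge c_0n\qquad\text{for all large }n.
$$

For $\omega=\omega_c$, the point-mass minimizer has vanishing error on these same problems by Theorem 1. The restriction to point masses is therefore part of the reason the method is valid.

## 5 Examples

**Discrete priors.** Here $\Delta\le H(x|y_c)$. The bounds in Theorem 1 vanish with this conditional entropy, however large $H(x)$ is.

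**Ill-posed operators.** Suppose ${\rm Cov}(x|y_c)$ has rank at most $k$ and operator norm at most $\rho^2$. Fact (F3) below gives $\Delta\le k\big(1+\frac12\log(1+\rho^2/\tau^2)\big)$. Each unresolved direction costs only a logarithm.

**MAP estimation.** RED-diff is often described as a MAP method, but MAP does not satisfy Theorem 1. Consider scalar denoising with $p=(1-\alpha)\mathcal N(0,\alpha)+\alpha\mathcal N(r,v)$ and $\alpha=r^{-3}$. As $v\to0$, the MAP estimate tends to $r$ for every $y$. As $r\to\infty$ its error diverges, while the prior variance and $\Delta$ tend to zero.

**Weights in current use.** The inverse-SNR rule of Mardani et al. gives $d\omega\propto s(t)^2dt$ on $[0,T]$. Then $\int s^{-2}d\omega<\infty$, so $\kappa=\infty$. The same holds for a single denoiser. This statement concerns the time-averaged objective. Their descending time schedule need not minimize that objective, so there is no conflict with their experiments.

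## 6 Conclusions and limitations

With the weighting $c\min\{s/\tau,1\}$, optimization against a diffusion prior is competitive with exact posterior sampling in the diffusion divergence, for every prior with finite variance and every linear operator. The threshold on $c$ and the square-root dependence on the Bayes risk are sharp, and the guarantee fails if Gaussian dispersion is allowed.

We do not give an efficient algorithm that reaches (3). The output is a single point, so it does not reproduce the diversity of the posterior. The benchmark uses noise level $c\sigma$, and the constants diverge as $c\to1$. Theorem 1(ii) is proved only for linear operators and exact scores.

## References

- G. Aishwarya and D. Li. The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664, 2024.
- P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. *Ann. Statist.*, 2020.
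- W. Bai, Y. Gu, Y. Wang, W. Luo and H. Sun. Unbiased diffusion variational inversion via principled posterior matching. arXiv:2605.25042, 2026.
- A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- D. Donoho. The Kolmogorov sampler. Stanford technical report, 2002.
- A. Graikos, N. Malkin, N. Jojic and D. Samaras. Diffusion models as plug-and-play priors. NeurIPS, 2022.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.
- A. Jalal, S. Karmalkar, A. Dimakis and E. Price. Instance-optimal compressed sensing via posterior sampling. ICML, 2021.
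- I. Lee, X. Xu and Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602, 2026.
- S. Lee et al. Diffusion prior-based amortized variational inference for noisy inverse problems. arXiv:2407.16125, 2024.
- J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.
- M. Mardani, J. Song, J. Kautz and A. Vahdat. A variational perspective on solving inverse problems with diffusion models. ICLR, 2024.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv preprint, 2023.
- J. Oscanoa et al. Principled design of diffusion-based optimizers for inverse problems. arXiv:2605.11506, 2026.
- B. Poole, A. Jain, J. Barron and B. Mildenhall. DreamFusion: Text-to-3D using 2D diffusion. ICLR, 2023.
- S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.
- Z. Xun, S. Gupta and E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. NeurIPS, 2025.
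- Y. Yang, D. Pati and A. Bhattacharya. $\alpha$-variational inference with statistical guarantees. *Ann. Statist.*, 2020.
- I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
- Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552.
- Integrated minimum mean-square error and entropic optimal transport. arXiv:2612.49174.

## A Proofs and Derivations

### A.1 Notation and standard facts

After dividing $x$ by $\tau$ and $y$ by $\sigma$, we may assume $\sigma=L=\tau=1$. We write $h$ for differential entropy and $\gamma$ for the standard Gaussian law or its density. For a random vector $V$, put
$$
I_V(s)=I(V;V+s\epsilon),\qquad M_V(s)=\mathbb E\,{\rm tr}\,{\rm Cov}(V|V+s\epsilon).
$$
The function $I_V$ is nonincreasing and $M_V$ is nondecreasing. We use the following facts.

**(F1)** For every law $\pi$, $I_V(s)\le\mathbb E K_s(V\|\pi)$, with equality if $V\sim\pi$.

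**(F2)** If $s^2=s_1^2+s_2^2$, then $I_V(s)\le I_{V'}(s_1)+I_{V-V'}(s_2)$ for every joint law of $(V,V')$. Indeed, $V+s\epsilon$ is the sum of the outputs of two channels with independent noises.

**(F3)** If $V$ has covariance $\Sigma$, then $I_V(s)\le\frac12\log\det(I+\Sigma/s^2)\le{\rm tr}\,\Sigma/(2s^2)$. Integrating the first bound gives $\int_0^\infty I_V\,ds\le\frac\pi2{\rm tr}\,\Sigma^{1/2}$.

**(F4)** If $b<a$ and $I_V(b)<\infty$, then $I_V(b)-I_V(a)=\int_b^aM_V(s)s^{-3}ds$ (Guo et al., 2005). No moment condition is needed: apply the usual formula to the law of $V$ given $V+a\epsilon$, which has all moments. If $V\in L^2$, writing $M_V$ as a mixture of step functions gives
$$
I_V(s)=\frac12\int\min\{u^2,s^{-2}\}\,\nu(du) \tag{4}
$$
for a measure $\nu$ on $(0,\infty)$ of mass at most ${\rm tr}\,{\rm Cov}(V)$.

**(F5)** If $f$ is 1-Lipschitz, then $I_{f(V)}(s)\le I_V(s)$ for every $V$ (Aishwarya and Li, 2024, Theorem 1.7). Unequal dimensions are handled by padding with zeros.

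**(F6)** Let $F\in L^1(\gamma)$ be positive, and put $TF(w)=\mathbb EF((w+\epsilon)/\sqrt2)$. Then
$$
\log\int(TF)^{-1}d\gamma\le-\int\log F\,d\gamma .
$$
This is reverse hypercontractivity (Borell, 1982) with exponents $0$ and $-1$.

### A.2 An entropy inequality

**Lemma 1.** *Let $j$ take values in $\{1,\dots,N\}$ with probabilities $q_i>0$. Given $j=i$, let $Y$ have density $\ell_i(y)=\exp(\langle\xi_i,y\rangle-\psi(y)-a_i)$ with respect to $\gamma$, where $\psi$ is convex and Lipschitz. Then $I(j;Y)\le I(j;\xi_j+\epsilon)$.*

*Proof.* Let $\phi_i$ be the density of $\mathcal N(\sqrt r\,\xi_i,I)$. For $w\in(0,\infty)^N$, define
$$
\mathsf H(r,w)=-\sum_i\int w_i\phi_i\log\frac{w_i\phi_i}{\sum_lw_l\phi_l}.
$$
This equals $|w|\,H(j|\sqrt r\,\xi_j+\epsilon)$, where $|w|=\sum_iw_i$ and $j\sim w/|w|$. For vectors $g_1,\dots,g_N$, put
$$
\mathsf V(g)=|w|\,\mathbb E\,{\rm tr}\,{\rm Cov}(g_j|\sqrt r\,\xi_j+\epsilon)
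$$
under the same law. By (F4) and direct differentiation,
$$
\partial_r\mathsf H=-\tfrac12\mathsf V(\xi),\qquad\sum_{i,l}w_iw_l\langle g_i,g_l\rangle\,\partial_{w_i}\partial_{w_l}\mathsf H=-\mathsf V(g).
$$

Let $B$ be a standard Brownian motion. Put $\ell_i^t(y)=\mathbb E\ell_i(y+\sqrt{1-t}\,\epsilon)$ and $w_i(t)=q_i\ell_i^t(B_t)$. Then $dw_i=w_i\langle g_i,dB\rangle$, where
$$
g_i=\nabla\log\ell_i^t(B_t)=\frac{\mathsf m(\xi_i)-B_t}{1-t}.
$$
Here $\mathsf m(\xi)$ is the mean of the density proportional to
$$
\exp\Big(\langle\xi,y\rangle-\psi(y)-\frac{\|y-B_t\|^2}{2(1-t)}\Big).
$$
The Jacobian of $\mathsf m$ is the covariance of this density. By strong log-concavity it is at most $(1-t)I$ (Brascamp and Lieb, 1976). Hence $\|g_i-g_l\|\le\|\xi_i-\xi_l\|$. A variance is half the mean squared distance between two independent copies, so $\mathsf V(g)\le\mathsf V(\xi)$.

By Itô's formula, $\mathsf H(1-t,w(t))$ has drift $\frac12(\mathsf V(\xi)-\mathsf V(g))\ge0$. The $g_i$ are bounded because $\log\ell_i$ is Lipschitz. The diffusion coefficient is at most $\max_i\|g_i\|\,|w(t)|\log N$, which is square integrable. Therefore
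$$
H(j|\xi_j+\epsilon)=\mathsf H(1,q)\le\mathbb E\,\mathsf H(0,w(1))=H(j|Y).\qquad\square
$$

**Lemma 2.** *For jointly distributed square-integrable $Y,U\in\mathbb R^m$ and every $\rho>0$,*
$$
h(Y)\le\frac m2\log(2\pi\rho^2)+\frac{\mathbb E\|Y-U\|^2}{2\rho^2}+\frac1\rho\int_0^\rho I_U(s)\,ds .
$$

*Proof.* By scaling, take $\rho=1$. First let $U$ take finitely many values $u_i$, with probabilities $q_i>0$. For $s\in[0,1]$, define
$$
\Phi(s)=\sup\Big\{h(Y)-\tfrac m2\log2\pi-\tfrac12\mathbb E\|Y-U\|^2-sI(U;Y)\Big\},
$$
where the supremum is over all square-integrable $Y$ coupled with $U$. The Gaussian entropy bound, applied conditionally on $U$, gives $\Phi(1)\le0$. Since $0\le I(U;Y)\le H(U)$, the function $\Phi$ is finite, convex and Lipschitz.

Fix $s\in(0,1)$. For a vector $\lambda$, let
$$
Z_\lambda(y)=\sum_iq_i\exp\big((\lambda_i-\tfrac12\|y-u_i\|^2)/s\big).
$$
Apply the Gibbs variational principle first to the law of $U$ given $Y$, and then to the law of $Y$. This gives
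$$
\Phi(s)\le\log\int Z_\lambda(y)^s\,dy-\tfrac m2\log2\pi-\langle q,\lambda\rangle .
$$
The right side is smooth in $\lambda$ and is unchanged when a constant is added to all $\lambda_i$. It is at least $\max_i\lambda_i-\langle q,\lambda\rangle+s\log\min_iq_i$, so it has a minimizer.

At the minimizer, draw $Y$ with density proportional to $Z_\lambda^s$. Given $Y$, choose $u_i$ with probability proportional to the $i$th term of $Z_\lambda(Y)$. Stationarity in $\lambda$ says that $u_i$ has marginal probability $q_i$. Both Gibbs inequalities are equalities, so this coupling attains $\Phi(s)$.

Write $Z_\lambda(y)=\exp(-\|y\|^2/(2s)+\psi_0(y))$, where $\psi_0$ is a log-sum-exp of affine functions. Given $U=u_i$, the density of $Y$ is proportional to
$$
\gamma(y)\exp\big(\langle u_i/s,y\rangle-(1-s)\psi_0(y)\big).
$$
Lemma 1 gives $I(U;Y)\le I_U(s)$. Since $-I(U;Y)$ is a subgradient of $\Phi$ at $s$, we obtain $\Phi(0)\le\int_0^1I_U\,ds$, as required.

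For general $U$, take finite-valued $U_k\to U$ in $L^2$. For $\vartheta\in(0,\pi/2)$, (F2) and (F3) give
$$
\int_0^1I_{U_k}\,ds\le\frac1{\cos\vartheta}\int_0^1I_U\,ds+\frac{\pi\sqrt{m\,\mathbb E\|U_k-U\|^2}}{2\sin\vartheta}.
$$
Let $k\to\infty$ and then $\vartheta\to0$. $\square$

### A.3 Proof of Theorem 1(i)

By (F1) and (F3), the right side of (3) is finite. Hence $U=f(\hat\mu)$ is square integrable. Put
$$
\mathcal E=\mathbb E\|U-f(x)\|^2,\qquad d=\mathbb E\langle z,U\rangle,\qquad J(\rho)=I_{f(x)}(\rho),
$$
$$
k(s)=\mathbb EK_s(\hat\mu\|p),\qquad \Gamma=\int_0^1k(s)\,ds-J(c),\qquad\Delta'=\Delta+\eta .
$$
By (F1) and (F5),
$$
k(s)\ge I_{\hat\mu}(s)\ge I_U(s). \tag{5}
$$

The chain rule gives $I_x(s)\le J(c)+I(x;x+s\epsilon\,|\,y_c)$. Integrating and using (F1),
$$
\mathbb E\mathcal D(x\|p)\le J(c)+\Delta .
$$
Since $\mathbb E\|y-U\|^2=m+\mathcal E-2d$, condition (3) implies
$$
\tfrac12\mathcal E-d+c\,\Gamma\le c\,\Delta'. \tag{6}
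$$

Now apply Lemma 2 to $U$ and $Y=f(x)+\rho z$, using the same $z$ that produced the estimate. As $h(Y)=J(\rho)+\frac m2\log(2\pi e\rho^2)$, we get
$$
J(\rho)\le\frac{\mathcal E}{2\rho^2}-\frac d\rho+\frac1\rho\int_0^\rho I_U\,ds .
$$
For $1\le\rho\le c$ we have $J(\rho)\ge J(c)$. By monotonicity and (5), the last term is at most $\int_0^1k\,ds$. Therefore
$$
d\le\frac{\mathcal E}{2\rho}+\rho\,\Gamma\qquad(1\le\rho\le c).
$$
Substitute this into (6), once with $\rho=c$ and once with $\rho=1$. The results are
$$
\mathcal E\le\frac{2c^2}{c-1}\Delta',\qquad\Gamma\le\frac c{c-1}\Delta'. \tag{7}
$$
The first inequality is part (i). $\square$

For a learned network, let $\mathcal D_\theta$ be the right side of (1) with weight $\min\{s,1\}$. The noise-prediction error for an input $V$ is at least $M_V(s)/s^2$. So (F4) gives $\mathbb E\mathcal D_\theta(\hat\mu)\ge\int_0^1I_{\hat\mu}\,ds$. Also $\mathbb E\mathcal D_\theta(x)=\int_0^1I_x\,ds+\varepsilon_{\rm sc}$. The proof above then applies with $\mathbb E\mathcal D_\theta(\hat\mu)$ in place of $\int_0^1k\,ds$.

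### A.4 Proof of Theorem 1(ii)

Write $f(x)=Ax$ with $\|A\|\le1$.

**Step 1: the excess information is small.** Put $J_-=J(c)-\mathcal E/(2(c^2-1))$. By (F2) and (F3), $I_U(1)\ge J_-$. Thus
$$
k(s)\ge I_{\hat\mu}(s)\ge J_-\quad(0<s\le1),\qquad J(1)\ge J_-. \tag{8}
$$
So $G(s)=k(s)-J_-$ is nonnegative and nonincreasing on $(0,1]$. By (7) and $c\le2$,
$$
\int_0^1G\,ds=\Gamma+\frac{\mathcal E}{2(c^2-1)}\le\frac{10}{3(c-1)^2}\Delta'. \tag{9}
$$

**Step 2: a nearby copy of the estimate.** Fix $a\in(0,1]$, put $b=a/2$, and abbreviate $G=G(b)$. Let $\epsilon'$ be a fresh Gaussian vector. Draw $\tilde\mu$ from the conditional law of $\hat\mu$ given $\hat\mu+b\epsilon'$, using fresh randomness.

Then $\tilde\mu$ has the same law as $\hat\mu$, and data processing gives
$$
I((x,z);\tilde\mu)\le I_{\hat\mu}(b)\le k(b). \tag{10}
$$
By (F4) and (8), $\frac3{2a^2}M_{\hat\mu}(b)\le I_{\hat\mu}(b)-I_{\hat\mu}(a)\le G$. Hence
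$$
\mathbb E\|\hat\mu-\tilde\mu\|^2=2M_{\hat\mu}(b)\le\tfrac43a^2G. \tag{11}
$$

**Step 3: the residual is nearly Gaussian given the copy.** Let $y^\pm=Ax\pm z$, and put
$$
S_\pm=\tfrac12\big(\mathbb E\|y^\pm-A\tilde\mu\|^2-m\big).
$$
Both $y^+=y$ and $y^-$ have entropy $J(1)+h(z)$. By (10) and the Gaussian entropy bound,
$$
J(1)+h(z)-k(b)\le h(y^\pm|\tilde\mu)\le h(z)+S_\pm. \tag{12}
$$
In particular $S_-\ge-G$. By (11),
$$
S_++S_-=\mathbb E\|Ax-A\tilde\mu\|^2\le2\mathcal E+\tfrac83G .
$$
So $S_+\le2\mathcal E+\frac{11}3G$.

With another fresh Gaussian vector $\epsilon$, define
$$
\zeta=\Big(y-A\tilde\mu,\ \frac{\hat\mu-\tilde\mu}a+\epsilon\Big),\qquad S=\tfrac12\big(\mathbb E\|\zeta\|^2-m-n\big).
$$
By (11),
$$
S\le S_++\tfrac23G\le2\mathcal E+\tfrac{13}3G. \tag{13}
$$
By (12) and (8), $h(\zeta|\tilde\mu)\ge h(y|\tilde\mu)+h(\epsilon)\ge h(z)+h(\epsilon)-G$. Therefore
$$
\mathbb E\,KL\big({\rm law}(\zeta|\tilde\mu)\,\|\,\gamma\big)\le S+G. \tag{14}
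$$

**Step 4: from the prior density to the joint density.** Let $Qx=(Ax,x/a)$, so that $\|Q\|\le\sqrt2/a$. For fixed $\mu$ and $u>0$, define
$$
F_{\mu,u}(w)=\int\exp\Big(u\langle w,Q(x'-\mu)\rangle-\frac{u^2}2\|Q(x'-\mu)\|^2\Big)\,p(dx').
$$
This is the density, with respect to $\gamma$, of $uQ(x-\mu)$ plus independent standard Gaussian noise.

The matrix $C=\sqrt2\,bQ$ has norm at most one. Consider the channel that multiplies its input by $C$ and adds $\mathcal N(0,I-CC^\top)$ noise. It sends a standard Gaussian to $\gamma$, and it sends the law of $(x-\mu)/b+\epsilon$ to $F_{\mu,\sqrt2}\,\gamma$. By data processing,
$$
-\int\log F_{\mu,\sqrt2}\,d\gamma\le K_b(\mu\|p).
$$
A Gaussian integral shows that $TF_{\mu,\sqrt2}=F_{\mu,1}$. So (F6) gives
$$
\log\int F_{\mu,1}^{-1}\,d\gamma\le K_b(\mu\|p).
$$
Apply the Donsker–Varadhan inequality conditionally on $\tilde\mu$. Using (14) and $\mathbb EK_b(\tilde\mu\|p)=k(b)$, we obtain
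$$
-\mathbb E\log F_{\tilde\mu,1}(\zeta)\le k(b)+S+G. \tag{15}
$$

**Step 5: conclusion.** Let $P$ be the Lebesgue density of $(y,x/a+\epsilon)$. By Bayes' rule,
$$
\mathbb EK_a\big(\hat\mu\,\|\,p(\cdot|y)\big)=-\mathbb E\log P(y,\hat\mu/a+\epsilon)-h(y)-h(\epsilon).
$$
The expectation is well defined because $P$ is bounded. Moreover,
$$
P(y,\hat\mu/a+\epsilon)=\gamma(\zeta)F_{\tilde\mu,1}(\zeta),\qquad-\mathbb E\log\gamma(\zeta)=h(z)+h(\epsilon)+S .
$$
By (15), (8) and (13),
$$
\mathbb EK_a\big(\hat\mu\,\|\,p(\cdot|y)\big)\le2S+G+k(b)-J(1)\le4\mathcal E+\tfrac{32}3G(a/2).
$$
Integrate over $a\in(0,1]$, and use (7) and (9):
$$
\mathbb E\mathcal D\big(\hat\mu\,\|\,p(\cdot|y)\big)\le4\mathcal E+\tfrac{64}3\int_0^1G(s)\,ds\le\frac{32+640/9}{(c-1)^2}\Delta'\le\frac{104}{(c-1)^2}\Delta'.\qquad\square
$$

### A.5 Proofs of the corollaries

Applying (F3) to the posterior gives $\Delta\le\frac\pi2\mathbb E\,{\rm tr}[{\rm Cov}(x|y_c)^{1/2}]$. Theorem 1(i) and Cauchy–Schwarz then give Corollary 1.

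For Corollary 2, suppose $\|\hat\mu-\bar x\|>r+\sqrt{2\Lambda}$, and let $e$ be the unit vector along $\hat\mu-\bar x$. Consider the half-space
$$
\{w:\langle w-\bar x,e\rangle\ge r+\sqrt{2\Lambda}\}.
$$
It has mass at least $1/2$ under $\mathcal N(\hat\mu,I)$, and at most $2e^{-\Lambda}$ under $p(\cdot|y)*\mathcal N(0,I)$. By data processing,
$$
\mathcal D\big(\hat\mu\|p(\cdot|y)\big)\ge K_1\big(\hat\mu\|p(\cdot|y)\big)\ge\tfrac12\Lambda-\tfrac32\log2\ge\tfrac14\Lambda .
$$
Markov's inequality and Theorem 1(ii) finish the proof. $\square$

### A.6 Proof of Proposition 1

**Upper bound.** Fix $x$, and assume that the infimum $\mathcal O$ in (i) is finite. Then $\mathbb E\mathcal L_\omega(\hat\mu)\le m+\mathcal O$. Define $U$, $\mathcal E$ and $d$ as in Section A.3.

Apply Lemma 2 with $Y=f(x)+\rho z$, multiply by $\rho$, and let $\rho\to\infty$. This gives $d\le\int_0^\infty I_U\,ds$. Take $\nu$ from (4) with $V=U$; its mass is at most $\mathcal E$. Since $\int_0^\infty\min\{u^2,s^{-2}\}ds=2u$, the definition of $\kappa$ and (5) give
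$$
2d\le\int2u\,\nu(du)\le\kappa\,\mathcal E+2\int I_U\,d\omega\le\kappa\,\mathcal E+2\,\mathbb ER_\omega(\hat\mu).
$$
Hence $(1-\kappa)\mathcal E\le\mathcal E-2d+2\mathbb ER_\omega(\hat\mu)\le\mathcal O$.

**Lower bounds.** Let $f$ be the identity, and put $\Omega=\int s^{-2}d\omega$.

If $\Omega<\infty$, then $\kappa=\infty$. Take $p=\delta_0$ and $x=0$. The minimizer is $y/(1+\Omega)$ and its error is $n/(1+\Omega)^2$, while $\mathcal O=\Delta=0$. This proves (ii) and (iii) in this case.

Now let $\Omega=\infty$. If $p$ has finite support and $\mu$ lies outside it, then $K_s(\mu\|p)\ge{\rm const}/s^2$ for small $s$, so $R_\omega(\mu)=\infty$. Minimizers therefore lie in the support.

Fix $u>0$, and put $\kappa_u=2u-\int\min\{u^2,s^{-2}\}d\omega$. Choose $\beta\ge0$ with $\beta^2>1-\kappa_u$. In $\mathbb R^{N+1}$, with basis $e_0,\dots,e_N$, set
$$
r=\frac{\sqrt{2\log N}}u,\qquad\alpha=r^{-3},\qquad\bar p=\frac1N\sum_{i=1}^N\delta_{re_i},\qquad p=(1-\alpha)\delta_{\beta re_0}+\alpha\bar p .
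$$
Take $x=0$ and let $N\to\infty$. By symmetry, (F1) and (F3), for $i\ge1$,
$$
K_s(re_i\|p)\le\log\frac1\alpha+K_s(re_i\|\bar p)\le3\log r+\frac{r^2}2\min\{u^2,s^{-2}\}.
$$
Since $\max_{i\ge1}y_i=ru(1+o_P(1))$, we have
$$
\min_{i\ge1}\mathcal L_\omega(re_i)-\|y\|^2\le r^2(1-\kappa_u+o_P(1)),
$$
$$
\mathcal L_\omega(\beta re_0)-\|y\|^2\ge r^2(\beta^2+o_P(1)).
$$
With probability tending to one, the minimizer is therefore some $re_i$ with $i\ge1$, and its squared error is $r^2$. On the other hand, $\mathcal O\le\beta^2r^2+o(1)$. Any valid constant is thus at least $1/\beta^2$. Optimizing over $u$ and $\beta$ proves (ii).

If $\kappa>1$, choose $u$ with $\kappa_u>1$ and take $\beta=0$. A draw from $p$ equals zero with probability $1-\alpha$, so the average error diverges. The prior variance is at most $\alpha r^2\to0$, and $\Delta\le H(p)\to0$. This proves (iii). $\square$

### A.7 Proof of Proposition 2

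For $v>0$, define
$$
g(v)=\int\frac{d\omega(s)}{s^2+v},\qquad\iota(v)=\int\log\Big(1+\frac v{s^2}\Big)d\omega(s),\qquad a(v)=\iota(v)-v\,g(v).
$$
As functions of $t=s^{-2}$, the two integrands are concave and vanish at zero. Their slopes decrease to zero from $1$ and $v$, respectively. So they are mixtures of the functions $\min\{u^2,t\}$, with total masses $1$ and $v$.

The assumption $\kappa\le1$ says that
$$
\int\min\{u^2,s^{-2}\}\,d\omega\ge\int_0^\infty\min\{u^2,s^{-2}\}\,ds-1 .
$$
Integrating against the two mixing measures gives
$$
1+g(v)\ge\frac\pi{2\sqrt v},\qquad\iota(v)\ge\pi\sqrt v-v. \tag{16}
$$

There are arbitrarily small $v$ with $a(v)\ge\sqrt v$. Otherwise $\iota$ is finite and $-(\iota/v)'=a/v^2\le v^{-3/2}$ for all small $v$. That would give $\iota(v)\le2\sqrt v+O(v)$, contradicting (16).

Fix such a small $v$. In dimension $n=N+1$, let
$$
r^2=\tfrac14N\sqrt v,\qquad p'=\delta_0\otimes\mathcal N(0,vI_N),\qquad p=\tfrac12p'+\tfrac12\delta_{re_0}.
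$$
The Gaussian KL formula gives
$$
2\int K_s(\mu\|p')\,d\omega\ge Na(v)+g(v)\|\mu\|^2 .
$$

Suppose $\|\mu\|\le r/4$. For small $v$ we have $Nv\le r^2/4$. At the point $\mu+s\epsilon$, the log-ratio of the density of $\mathcal N(re_0,s^2I)$ to that of $p'_s$ is then at most
$$
\frac{Nv+2r(\mu_0+s\epsilon_0)-r^2}{2s^2}\le\frac{r\epsilon_0}s-\frac{r^2}{8s^2}\le2\epsilon_0^2 .
$$
Hence $K_s(\mu\|p)\ge K_s(\mu\|p')-2$. Completing the square and using (16),
$$
\mathcal L_\omega(\mu)-\|y\|^2\ge Na(v)-\frac{\|y\|^2}{1+g(v)}-4\omega(\infty)\ge\sqrt v\Big(N-\frac2\pi\|y\|^2\Big)-4\omega(\infty).
$$

Condition on $x$ being drawn from $p'$, and let $N\to\infty$. Then $\|y\|^2=N(1+v+o_P(1))$, so the last bound exceeds $0.35N\sqrt v$ with probability tending to one. In contrast,
$$
\mathcal L_\omega(re_0)-\|y\|^2\le r^2-2ry_0+2\omega(\infty)\log2=(0.25+o_P(1))N\sqrt v .
$$
So with probability tending to one, every minimizer has norm above $r/4$. For small $v$, we also have $\|x\|\le r/8$ with probability tending to one. The unconditional error is therefore at least $(\frac12-o(1))r^2/64\ge N\sqrt v/600$.

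Finally, consider the estimator that thresholds coordinate $0$ of $y_c$ at $r/2$ and outputs $0$ or $re_0$. It shows that ${\rm mmse}_c\le Nv/2+o(1)$. Thus $\sqrt{n\,{\rm mmse}_c}\le N\sqrt v$ for large $N$. Letting $v\to0$ along the chosen values completes the proof. $\square$

### A.8 Proof of Proposition 3

Let $g$ be as in Section A.7. By dominated convergence, $vg(v)\to\omega(0)<1$ as $v\to0$. Fix $v>0$ with $v(1+g(v))<1$, and write $g=g(v)$. Take
$$
p=(1-n^{-2})\,\delta_0+n^{-2}\,\mathcal N(0,vI_n).
$$
Conditioning on the mixture component and using (F3) gives
$$
\Delta\le\int_0^1I_x\,ds\le O(n^{-2}\log n)+\frac{\pi\sqrt v}{2n}\longrightarrow0 .
$$

With probability tending to one, $x=0$ and $\|y\|^2=n(1+o(1))$. Consider the trial law $q=\mathcal N(y/(1+g),vI)$. Keeping only the Gaussian component of $p$ in the KL term gives
$$
\mathcal L_\omega(q)-\|y\|^2\le nv-\frac{\|y\|^2}{1+g}+4\omega(\infty)\log n\le-c_1n
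$$
for some $c_1>0$ and all large $n$. On the other hand, every law $\hat q$ satisfies
$$
\mathcal L_\omega(\hat q)-\|y\|^2\ge-2\|y\|\Big(\int\|x'\|^2\,\hat q(dx')\Big)^{1/2}.
$$
If the loss of $\hat q$ is at most that of $q$ plus a constant, then $\int\|x'\|^2\hat q(dx')\ge c_1^2n/5$ for large $n$. Since $x=0$ on this event, the claim follows. $\square$
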